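\documentclass[letterpaper, 10 pt, onecolumn]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE \bf Practical stability of fast-sampled Pontryagin-based Nonlinear Model Predictive Control from reachability at small cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-loop stability is studied for the Pontryagin-based predictive controller of Pagone et al., which penalizes the state constraints, has no terminal constraint, and holds the first value of the optimal input. The system is control-affine and $\mathcal C^1$, the constraint sets are compact, and the horizon is fixed. States near the reference are assumed to be steerable to it within the horizon, at a cost that vanishes with their distance. A logarithmic terminal cost and sufficiently fast sampling then give finite-time practical stability on the whole set of states that can be steered to the reference within the horizon with a given constraint margin. The constraints hold at all times, also under small disturbances. A constant quadratic terminal cost achieves the same if the reference input is interior and the linearization has no uncontrollable mode in the open right half-plane. When such a mode is present, every constant weight can fail. For $\mathcal C^2$ data the average cost is bounded explicitly, and examples show that the dependence on the disturbance level and, for a family of H\"older exponents, on the terminal weight is sharp.
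\end{abstract}

\section{INTRODUCTION}

In Nonlinear Model Predictive Control (NMPC), an optimal control problem (OCP) is solved at every sampling instant. If the state constraints are replaced by penalties and the final state is free, Pontryagin's Minimum Principle (PMP) leads to a two-point boundary value problem without junction conditions. Pagone, Boggio, Novara, Proskurnikov and Calafiore \cite{pagone} build a controller on this observation. It applies the first value of the optimal input and holds it for one sampling period.

Theorem 1 of \cite{pagone} assumes that every state near the reference can be steered to it within the horizon. It asserts that a suitable diagonal terminal weight $\bP$ makes an arbitrarily small ball locally stable and attractive in finite time. Its proof is marked as preliminary, and the statement needs two corrections. The sampling time has to be restricted, and reachability has to be supplemented by a further condition (Sections \ref{ex1} and \ref{ex2}). A journal paper \cite{pagonej} also treats finite-time practical stability. We have not examined its hypotheses, and our counterexamples refer to \cite{pagone}.

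We prove the corrected statement in a considerably stronger form. The added condition is that the steering cost tends to zero at the reference. The main device is to replace the terminal cost $y^T\bP y$ by $\eta\log(1+y^T\bP y/\eta)$. For $\bP=\rho\bI$, the derivative of this function along the drift is $O(\eta)$, however large $\rho$ is. Hence it can force the final state arbitrarily close to the reference while violating the usual terminal decrease condition arbitrarily little. Only the transversality condition of the boundary value problem changes.

Under these assumptions and with fast sampling, the contributions are the following.
\begin{itemize}
\item[i)] The logarithmic cost gives practical stability on the whole set of states that are steerable within the horizon with a given constraint margin. No control Lyapunov function, stabilizable linearization or longer horizon is needed, and the steering cost may be discontinuous away from the reference.
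\item[ii)] The state constraints hold exactly, between the samples and under small disturbances. This is true even for the bounded Gaussian penalties of \cite{pagone}, suitably tuned.
\item[iii)] The quadratic cost of \cite{pagone} works on the same set, with a full matrix $\bP$, if the reference input is interior and no uncontrollable mode has positive real part. Without the spectral condition, all matrices $\bP$ can fail. Large diagonal weights work locally if the steering cost is continuous near the reference.
\item[iv)] For $\mathcal C^2$ data, the logarithmic design has average cost $O(1/\log(1/\sigma))$, where $\sigma$ is the sum of the sampling time and the disturbance bound. In general no causal controller has a better order in the disturbance. If the steering cost is $\alpha$-H\"older near the reference, the weight $\rho\bI$ gives $O(\rho^{-\alpha/(2-\alpha)})$ locally. This order is attained for $\alpha=2/j$, $j=2,3,\dots$
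\end{itemize}

Section \ref{frame} describes the controller, and Section \ref{constr} treats the constraints. Section \ref{stab} reviews earlier stability results and proves the theorems. Section \ref{examples} contains the counterexamples and lower bounds, and Section \ref{concl} lists what remains open.

\section{NMPC Framework}\label{frame}

The prediction model is
\begin{equation}\label{sys}
\dot x=F(x,u)\doteq f(x)+g(x)u,\qquad x\in\R^{n_x},\quad u\in U_C\subset\R^{n_u},
\end{equation}
in coordinates in which the reference equilibrium is $(0,0)$. We write $|\cdot|$ for the Euclidean norm and $\bB(r)$ for the closed ball of radius $r$ about the origin. The horizon $T_p>0$ and the running cost $\ell(x,u)=x^T\bQ x+u^T\bR u$, with $\bQ,\bR\succ0$, are fixed throughout.

\begin{assumption}\label{a1}
The maps $f,g$ are $\mathcal C^1$ and $f(0)=0$. The set $U_C$ is compact and convex, and $0\in U_C$.
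\end{assumption}

\begin{assumption}\label{a2}
The set $X_C=\{x: C_i(x)\le0,\ i=1,\dots,n\}$ is bounded, with $C_i\in\mathcal C^1$ and $C_i(0)<0$.
\end{assumption}

The set $X_C$ need not be convex. If it is unbounded, a large ball can be added to the constraints. Fix any margin $\delta$ with $0<\delta<\min_i|C_i(0)|$, and put
\[
X_\delta=\{x:C_i(x)\le-\delta\ \ \forall i\},\qquad M=1+T_p\max_{X_C\times U_C}\ell .
\]
For a measurable input $u:[0,T_p]\to U_C$, let $\hat x$ solve \eqref{sys} with $\hat x(0)=x$. The OCP is
\begin{equation}\label{ocp}
V(x)=\inf_u J(x,u),\qquad
J(x,u)=\int_0^{T_p}\bigl(\ell(\hat x,u)+\psi(\hat x)\bigr)\dd\tau+\phi(\hat x(T_p)),
\end{equation}
with $J=\infty$ if $\hat x$ escapes. The penalty $\psi\ge0$ is $\mathcal C^1$ and is specified in Section \ref{path}. The terminal cost is
\begin{equation}\label{phi}
\phi(y)=\eta\log\Bigl(1+\frac{y^T\bP y}{\eta}\Bigr),\qquad \bP\succ0,\quad 0<\eta\le\infty .
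\end{equation}
The value $\eta=\infty$ stands for the quadratic cost $\phi(y)=y^T\bP y$ of \cite{pagone}.

\begin{remark}
Let a minimizer of \eqref{ocp} end at $y_*$, and put $\bP_*=\bP/(1+y_*^T\bP y_*/\eta)$. By concavity of the logarithm, $y^T\bP_*y-\phi(y)$ is minimal at $y_*$. The same input therefore minimizes the quadratic problem with weight $\bP_*$. For $\bP=\rho\bI$, the cost \eqref{phi} is thus a rule for selecting the diagonal weight of \cite{pagone} at each sample.
\end{remark}

\section{Optimality Conditions and Constraints}\label{constr}

\subsection{Input Constraints}

Let $H(x,u,\lambda)=\ell(x,u)+\psi(x)+\lambda^TF(x,u)$. The following facts are classical.

\begin{proposition}\label{pmp}
Let $u^*$ minimize \eqref{ocp} with finite cost, and let $\lambda$ solve
\[
\dot\lambda=-\nabla_xH(\hat x,u^*,\lambda),\qquad \lambda(T_p)=\nabla\phi(\hat x(T_p)).
\]
After a change on a null set, $u^*$ is continuous and $u^*(\tau)$ minimizes $H(\hat x(\tau),\cdot,\lambda(\tau))$ over $U_C$ for every $\tau\in[0,T_p]$. Moreover, $H(\hat x,u^*,\lambda)$ is constant and $\lambda(0)=\nabla_xJ(x,u^*)$.
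\end{proposition}

\begin{proof}
The PMP for an autonomous problem with free endpoint \cite[Ch.~22]{clarke} gives the minimum condition almost everywhere and the constancy of the minimized Hamiltonian. Since $\bR\succ0$ and $U_C$ is compact and convex, the minimizer of $H$ is a single-valued continuous function of $g(\hat x)^T\lambda$. The last identity follows by pairing $\lambda$ with the variational equation of \eqref{sys}.
\end{proof}

The value $u^*(0)$ always refers to this continuous representative. For a box $U_C$ and diagonal $\bR$, it is given by the saturated law $u^*=\mathrm{sat}(-\frac12\bR^{-1}g^T\lambda)$ used in \cite{pagone}.

\subsection{Path Constraints}\label{path}

Let $v_C=\max_i\max_{X_C\times U_C}|\nabla C_i^TF|$. We call $\psi$ a \emph{barrier with residual} $\kappa\ge0$ if
\begin{equation}\label{barrier}
\psi=\sum_{i=1}^n\beta(C_i),\qquad 0\le\beta\in\mathcal C^1(\R),\qquad
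\int_{-\delta}^0\beta(s)\dd s>v_CM,\qquad \psi\le\kappa\ \text{ on }X_\delta .
\end{equation}
The Gaussian $\beta(s)=be^{-bs^2}$ qualifies for large $b$, with $\kappa=nbe^{-b\delta^2}\to0$. So does $\beta(s)=b\max\{0,s+\delta\}^3$, with $\kappa=0$.

\begin{proposition}\label{wall}
Let $\psi$ be a barrier and suppose that $\{\phi\le M\}\subset X_\delta$. If $J(x,u)\le M$, then $C_i(\hat x(\tau))<0$ for all $i$ and all $\tau\in[0,T_p]$.
\end{proposition}

\begin{proof}
We have $\hat x(T_p)\in X_\delta$. If the claim fails, let $\tau_1$ be the last time at which $\max_iC_i(\hat x)\ge0$. Then $C_i(\hat x(\tau_1))=0$ for some $i$, and $\hat x\in X_C$ on $[\tau_1,T_p]$. Hence
\[
v_CM\ge v_C\int_{\tau_1}^{T_p}\beta(C_i(\hat x))\dd\tau
\ge-\int_{\tau_1}^{T_p}\beta(C_i(\hat x))\,\frac{\mathrm d}{\mathrm d\tau}C_i(\hat x)\dd\tau
\ge\int_{-\delta}^0\beta(s)\dd s,
\]
which contradicts \eqref{barrier}.
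\end{proof}

\section{Closed-loop Stability and Convergence Rates}\label{stab}

Reachability within the horizon is the hypothesis behind the terminal equality constraint \cite{mayne}. That constraint yields nominal asymptotic stability, but terminal constraints can leave a closed loop with no robustness at all \cite{grimm04}. The usual alternative is a terminal cost that is a local control Lyapunov function \cite{chen,fontes}. With such a cost the terminal constraint can be dropped, and scaling the cost enlarges the domain of attraction \cite{limon}. Without one, the results of \cite{grimm05,jadbabaie} ask for a sufficiently long horizon. For nonholonomic systems, quadratic running costs alone may fail to give asymptotic stability at any horizon \cite{muller}, which motivates the tailored costs of \cite{coron}.

The closest results for a fixed horizon are in discrete time. Alamir \cite{alamir} combines reachability with increasing weights, and assumes that the running cost is a local control Lyapunov function. K\"ohler, Zeilinger and Gr\"une \cite{kohler} allow approximate control Lyapunov functions as terminal costs, under a cost controllability bound. Perez et al.\ \cite{perez} weight a tail of the horizon that is itself long enough to be locally stabilizing. These works obtain asymptotic stability. We obtain practical stability, for held inputs, without any of these three hypotheses. We do not know of an earlier fixed-horizon result of this generality with a free final state, or of an earlier use of \eqref{phi} for this purpose.

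Three ideas in the proof are borrowed. Reading the finite-horizon value function through a stationary Hamilton--Jacobi relation with a defect is the viewpoint of \cite{magni}. Treating a held input through a smooth upper bound on a nonsmooth Lyapunov function comes from Clarke, Ledyaev, Sontag and Subbotin \cite{clss}, and \eqref{moreau} below is the analogue of their inf-convolution estimate. Design (B) uses an approximate control Lyapunov function in the spirit of \cite{kohler}.

\begin{definition}\label{loop}
Let $0<T_S\le T_p$ and $t_k=kT_S$. A \emph{closed-loop solution} satisfies
\[
\dot x(t)=F(x(t),u(t))+d(t),\qquad u(t)=u_k^*(0)\quad\text{for }t\in[t_k,t_{k+1}),
\]
where $u_k^*$ is any minimizer of \eqref{ocp} at $x(t_k)$, and $d$ is measurable with $|d(t)|\le\bar d$. We put $\sigma=T_S+\bar d$.
\end{definition}

\begin{definition}\label{ps}
\textbf{Finite-time Practical Stability.}
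The closed loop is finite-time practically stable on $D$ with accuracy $\epsilon$ if there are $r>0$ and $t_\epsilon<\infty$ such that, for every closed-loop solution:\\
(i) $x(0)\in\bB(r)$ implies $x(t)\in\bB(\epsilon)$ for all $t\ge0$;\\
(ii) $x(0)\in D$ implies $x(t)\in\bB(\epsilon)$ for all $t\ge t_\epsilon$.
\end{definition}

In \cite{pagone} the ball $\bB(\epsilon)$ itself is required to be stable. Two radii are unavoidable, however. For $\dot x_1=x_1+x_2$, $\dot x_2=u$, every solution starting at $(\epsilon,0)$ leaves $\bB(\epsilon)$.

Let $\mathcal R$ be the set of states that \eqref{sys} can steer to the origin at time $T_p$ without leaving $X_\delta$. For $x\in\mathcal R$, the \emph{steering cost} $W(x)$ is the infimum of $\int_0^{T_p}\ell\dd\tau$ over these motions. Thus $W(0)=0$ and $W\le M-1$ on $\mathcal R$.

\begin{assumption}\label{a3}
The set $\mathcal R$ is a neighborhood of the origin.
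\end{assumption}

\begin{assumption}\label{a4}
$\omega(r)\doteq\sup_{\bB(r)}W$ tends to $0$ as $r\to0$.
\end{assumption}

Assumption \ref{a3} is the reachability hypothesis of \cite{pagone}, with the margin $\delta$.

\begin{theorem}\label{main}
\textbf{Robust Finite-time Practical Stability.}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\epsilon>0$. Consider one of the following designs.
\begin{itemize}
\item[(A)] $\bP=\rho\bI$, $\eta$ is finite and sufficiently small, and $D=\mathcal R$. No further hypothesis is needed.
\item[(B)] $\bP=\rho\bP_0$ for a suitable $\bP_0\succ0$ depending on $\epsilon$, $\eta=\infty$, and $D=\mathcal R$. Here we assume that $0\in\operatorname{int}U_C$ and that, with $A=\frac{\partial f}{\partial x}(0)$ and $B=g(0)$,
\begin{equation}\label{hautus}
\operatorname{rank}\,[A-s\bI,\ B]=n_x\qquad\text{whenever }\operatorname{Re}s>0 .
\end{equation}
\item[(C)] $\bP=\rho\bP_0$ for an arbitrary fixed $\bP_0\succ0$, $\eta=\infty$, and $D$ is a suitable ball about the origin, independent of $\epsilon$. Here we assume that $W$ is continuous near the origin.
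\end{itemize}
For every barrier with sufficiently small residual and every sufficiently large $\rho$, there is $\sigma_0>0$ such that the following hold when $\sigma\le\sigma_0$.
\begin{enumerate}
\item Every closed-loop solution with $x(0)\in D$ is defined for all $t\ge0$, satisfies $C_i(x(t))<0$ for all $i$ and $t$, and
\begin{equation}\label{perf}
\int_0^t\ell(x,u)\dd\tau\le W(x(0))+\epsilon(1+t).
\end{equation}
\item If Assumption \ref{a4} also holds, the closed loop is finite-time practically stable on $D$ with accuracy $\epsilon$.
\end{enumerate}
\end{theorem}

Condition \eqref{hautus} is weaker than stabilizability, since it allows uncontrollable modes on the imaginary axis. Every driftless system satisfies it.

\begin{proof}
Parts 1--3 apply to any barrier and any terminal cost \eqref{phi} with $\{\phi\le M\}\subset X_\delta$. Parts 4--6 treat the three designs. We take $\sigma\le1$. The letter $c$ denotes positive constants that do not depend on $\rho$, $\eta$, $\sigma$ or the state.

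\medskip\noindent
\textbf{Part 1: Localization and bounds on $V$}

Multiply $f$ and $g$ by a smooth compactly supported function that equals $1$ near $X_C$. Proposition \ref{wall} applies to both the old and the new system. They therefore have the same pairs $(x,u)$ with $J\le M$, the same set $\{V<M\}\subset X_C$, and the same minimizers on that set. We shall show that the closed loop of the new system stays in $\{V<M\}$, so it suffices to consider that system.

Now $F$ is bounded and globally Lipschitz in $x$. Minimizers exist: along a subsequence of a minimizing sequence the inputs converge weakly in $L^2$ and the trajectories converge uniformly, while $F$ is affine and $\ell$ is convex in $u$.

Choose $L$ with $|F(x,u)|\le L(|x|+|u|)$. Every prediction satisfies
\begin{equation}\label{lower}
\max_{[0,T_p]}|\hat x|^2\le\frac1{T_p}\int_0^{T_p}|\hat x|^2\dd\tau+2L\int_0^{T_p}|\hat x|(|\hat x|+|u|)\dd\tau
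\le c_0\int_0^{T_p}\ell\dd\tau,
\end{equation}
where $c_0$ depends only on $L,T_p,\bQ,\bR$. Using also the motions that define $W$ as competitors in \eqref{ocp}, we get
\begin{equation}\label{sandwich}
|x|^2\le c_0V(x)\ \text{ for all }x,\qquad V\le W+T_p\kappa\ \text{ on }\mathcal R .
\end{equation}

\medskip\noindent
\textbf{Part 2: One sampling interval}

Fix a level $m\le M$. Let $\Theta\ge0$ be a number such that
\begin{equation}\label{theta}
\min_{u\in U_C}\bigl[\ell(y,u)+\nabla\phi(y)^TF(y,u)\bigr]\le\Theta
\end{equation}
for every endpoint $y$ of an optimal prediction with cost less than $m$.

Write $x_k=x(t_k)$ and $u_k=u_k^*(0)$, and suppose that $V(x_k)<m$. The prediction ends in $X_\delta$, so its Hamiltonian at time $T_p$ is at most $\Theta+\kappa$. The Hamiltonian is constant and $\psi\ge0$. Hence
\begin{equation}\label{ham}
\lambda(0)^TF(x_k,u_k)\le\Theta+\kappa-\ell(x_k,u_k).
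\end{equation}
For $t=t_k+s$ with $0\le s\le T_S$, we have
\[
|x(t)-x_k|\le cs,\qquad |x(t)-x_k-sF(x_k,u_k)|\le cs\sigma ,
\]
and all these states lie in a fixed ball. On that ball, $\nabla_xJ(\cdot,u)$ has a bound $G$ and a modulus of continuity $\varpi_J$ that are independent of $u$. This follows from Gronwall's inequality for the variational equation, since the data are $\mathcal C^1$ and $U_C$ is compact. Both $G$ and $\varpi_J$ depend on $\phi$ and $\psi$.

We use $u_k^*$, \emph{without a time shift}, as a competitor at $x(t)$. Since $\nabla_xJ(x_k,u_k^*)=\lambda(0)$,
\[
V(x(t))\le J(x(t),u_k^*)\le V(x_k)+s\lambda(0)^TF(x_k,u_k)+s\zeta,
\]
where
\begin{equation}\label{zeta}
\zeta=c\bigl((1+G)\sigma+\varpi_J(c\sigma)\bigr).
\end{equation}
After enlarging $c$, we also have $\ell(x(t),u_k)\le\ell(x_k,u_k)+\zeta$. Together with \eqref{ham}, this gives, for any $\nu\ge\Theta+\kappa+2\zeta$,
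\begin{align}
V(x(t))&\le V(x_k)+s\bigl(\nu-\ell(x_k,u_k)\bigr),\label{dec1}\\
V(x(t))&\le V(x_k)+s\nu-\int_{t_k}^t\ell(x,u)\dd\tau.\label{dec2}
\end{align}

\medskip\noindent
\textbf{Part 3: Invariance and convergence}

Let $D\subset\mathcal R$ be a neighborhood of the origin with $\sup_DW<m$, and let $q$ be the smallest eigenvalue of $\bQ$. Take $r>0$ with $\bB(r)\subset D$, and suppose that
\begin{equation}\label{small}
\Theta+\kappa+2\zeta\le\nu,\qquad \nu\le qr^2/2,\qquad \sup_DW+2T_p\nu<m .
\end{equation}
Let $x(0)\in D$. Then $V(x(0))<m$ by \eqref{sandwich}. Suppose that $V(x_k)<m$, and let $t\in[t_k,t_{k+1}]$.
\begin{itemize}
\item If $|x_k|\ge r$, then \eqref{dec1} gives $V(x(t))\le V(x_k)-(t-t_k)qr^2/2$.
\item If $|x_k|<r$, then \eqref{sandwich} and \eqref{dec1} give $V(x(t))\le\omega(r)+2T_p\nu$.
\end{itemize}
By induction on $k$,
\begin{equation}\label{key}
V(x(t))\le\max\bigl\{V(x(0))-qr^2t/2,\ \omega(r)+2T_p\nu\bigr\}<m\qquad\text{for all }t\ge0.
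\end{equation}
Proposition \ref{wall}, applied at $\tau=0$ to an optimal prediction from $x(t)$, gives $C_i(x(t))<0$ for every $t$. Summing \eqref{dec2} gives
\begin{equation}\label{sum}
\int_0^t\ell(x,u)\dd\tau\le W(x(0))+\nu(T_p+t),
\end{equation}
which implies \eqref{perf} if $\nu\le\epsilon/(1+T_p)$.

Under Assumption \ref{a4}, choose first $r$ and then $\nu$ so small that also $c_0(\omega(r)+2T_p\nu)\le\epsilon^2$. Then \eqref{sandwich} and \eqref{key} give both parts of Definition \ref{ps}, with this $r$ and $t_\epsilon=2M/(qr^2)$.

The choice of $r$ and $\nu$ does not involve $\phi$ or $\psi$. Once $\phi$ and $\psi$ are fixed, $\zeta\to0$ as $\sigma\to0$. It remains to show that each design makes $\Theta$ arbitrarily small, with $m$ and $D$ fixed and with $\{\phi\le M\}\subset X_\delta$.

\medskip\noindent
\textbf{Part 4: Design (A)}

Take $m=M$ and $D=\mathcal R$. Let $\eta$ be so small that $\bB(\sqrt\eta)\subset X_\delta$, and let $\rho\ge e^{M/\eta}$. If $\phi(y)\le M$, then $|y|^2\le\eta e^{M/\eta}/\rho\le\eta$. Moreover, for every $y$,
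\[
|\nabla\phi(y)|\,|y|=\frac{2\rho|y|^2}{1+\rho|y|^2/\eta}\le2\eta .
\]
The choice $u=0$ in \eqref{theta} shows that we may take
\begin{equation}\label{thetaA}
\Theta=(\|\bQ\|+2L)\,\eta .
\end{equation}

\medskip\noindent
\textbf{Part 5: Design (B)}

Again take $m=M$ and $D=\mathcal R$. Let $\gamma>0$. By \eqref{hautus} and the Hautus test, the pair $(A-\gamma\bI,B)$ is stabilizable. So there are $K$ and $\bP_0\succ0$ with $y^T\bP_0(A+BK)y\le\gamma\,y^T\bP_0y$ for all $y$. For small $y$ it follows that
\[
Ky\in U_C,\qquad y^T\bP_0F(y,Ky)\le2\gamma\,y^T\bP_0y .
\]
The set $\{\rho\,y^T\bP_0y\le M\}$ shrinks to the origin as $\rho\to\infty$. For large $\rho$, the choice $u=Ky$ in \eqref{theta} therefore allows $\Theta=4\gamma M+c_\gamma/\rho$, where $c_\gamma$ is independent of $\rho$. Choose $\gamma$ small and then $\rho$ large.

\medskip\noindent
\textbf{Part 6: Design (C)}

Let $W$ have the modulus of continuity $\varpi$ on a ball $\bB(2r_1)\subset\mathcal R\subset X_\delta$. Put $m=\min\{M,r_1^2/c_0\}$, and let $D$ be a ball about the origin on which $W\le m/2$. For large $\rho$ we have $\{\phi\le M\}\subset X_\delta$.

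Let $V(x)<m$, and let $(\hat x,u^*)$ be optimal with endpoint $y$. Then $|y|\le c\rho^{-1/2}$, and $\hat x$ stays in $\bB(r_1)$ by \eqref{lower}. Let $\tilde x$ be the solution with the same input and $\tilde x(T_p)=0$. Gronwall's inequality gives $|\tilde x-\hat x|\le c|y|$, so $\tilde x$ stays in $\bB(2r_1)$ for large $\rho$. Therefore
\[
W(\tilde x(0))\le\int_0^{T_p}\ell(\hat x,u^*)\dd\tau+c|y|
\le W(x)+T_p\kappa-\rho\,y^T\bP_0y+c|y| ,
\]
and hence
\begin{equation}\label{moreau}
\rho|y|^2\le c\bigl(\varpi(c|y|)+|y|+\kappa\bigr).
\end{equation}
For $\rho\ge1$ and $u=0$, the bracket in \eqref{theta} is at most $c\rho|y|^2$. We may thus take $\Theta=c\bigl(\varpi(c\rho^{-1/2})+\rho^{-1/2}+\kappa\bigr)$, with $c$ independent of the barrier. This is arbitrarily small for large $\rho$ and small $\kappa$.
\end{proof}

The accuracy can be quantified through the average cost
\[
\mathcal E=\limsup_{t\to\infty}\frac1t\int_0^t\ell(x,u)\dd\tau .
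\]

\begin{theorem}\label{rates}
\textbf{Convergence Rates.}
Let Assumptions \ref{a1}--\ref{a3} hold, let $f,g\in\mathcal C^2$, and fix a $\mathcal C^2$ barrier with residual $0$.
\begin{itemize}
\item[(a)] In design (A), take $\rho=\sigma^{-1/2}$ and $\eta=M/\log\rho$. If $\sigma$ is sufficiently small, every closed-loop solution from $\mathcal R$ satisfies the constraints and
\[
\mathcal E\le\frac{c}{\log(1/\sigma)} .
\]
\item[(b)] In design (C), suppose that $W$ is H\"older continuous near the origin with exponent $\alpha\in(0,1]$. If $\rho$ is sufficiently large and $\rho\sigma$ is sufficiently small, every closed-loop solution from $D$ satisfies the constraints and
\[
\mathcal E\le c\bigl(\rho^{-\alpha/(2-\alpha)}+\rho\sigma\bigr).
\]
\end{itemize}
The constants do not depend on $\rho$, $\sigma$ or the solution.
\end{theorem}

\begin{proof}
In both cases $\nabla\phi(0)=0$ and $\|\nabla^2\phi\|\le c\rho$. Indeed, in case (a) the eigenvalues of the Hessian are $2\rho/(1+s)$ and $2\rho(1-s)/(1+s)^2$, where $s=\rho|y|^2/\eta$. The first two derivatives of the flow with respect to the initial state are bounded uniformly in the input. In \eqref{zeta} we can therefore take $G=c\rho$ and $\varpi_J(s)=c\rho s$, so that $\zeta\le c\rho\sigma$.

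In case (a) we have $\rho=e^{M/\eta}$. Then \eqref{thetaA} gives $\Theta+2\zeta\le c/\log(1/\sigma)+c\sqrt\sigma$. In case (b), \eqref{moreau} gives $\rho|y|^2\le c|y|^\alpha$, so
\begin{equation}\label{holder}
|y|\le c\rho^{-1/(2-\alpha)},\qquad \Theta=c\rho^{-\alpha/(2-\alpha)} .
\end{equation}
Fix $r$ with $\bB(r)\subset D$ and put $\nu=\Theta+2\zeta$. In the stated parameter ranges \eqref{small} holds. Part 3 then gives constraint satisfaction, and \eqref{sum} gives $\mathcal E\le\nu$.
\end{proof}

\section{EXAMPLES}\label{examples}

In all examples, $X_C$ is a ball so large that the barrier, taken with residual $0$, vanishes along the predictions considered. Unless stated otherwise, $\bar d=0$.

\subsection{The Sampling Time Must Be Restricted}\label{ex1}

Take $\dot x=x+u$ with $|u|\le1$, $\bQ=3$, $\bR=1$, $T_p=T_S=1$ and $\eta=\infty$. The hypotheses of \cite[Theorem 1]{pagone} hold, and so do Assumptions \ref{a1}--\ref{a4}.

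The Riccati equation $\dot p=3+2p-p^2$, $p(0)=\bP$, gives $2.7<p(1)<3.1$ for every $\bP>0$. The unconstrained optimal input is a combination of $e^{\pm2\tau}$ whose squared $L^2$ norm is at most $3.1x^2$. It is therefore admissible for $|x|\le\epsilon_0$, where $\epsilon_0>0$ does not depend on $\bP$. In this range
\[
|x_{k+1}|=|e-(e-1)p(1)|\,|x_k|\ge1.9\,|x_k| .
\]
Every nonzero solution starting in $\bB(\epsilon_0)$ leaves it, whatever $\bP$ is.

\subsection{Reachability Alone, and the Logarithmic Rate}\label{ex2}

Take $\bQ=\bI$, $\bR=1$, $T_p=3$ and
\begin{equation}\label{dead}
\dot x_1=-x_1+u,\qquad \dot x_2=x_2+\operatorname{sgn}(x_1)\max\{0,|x_1|-1\}^3,\qquad |u|\le3 .
\end{equation}

\begin{proposition}
System \eqref{dead} is $\mathcal C^2$ and satisfies Assumption \ref{a3}. Under any input, a solution with $x_2(0)\ne0$ cannot remain in $\bB(1)$. For every causal controller and every $\bar d>0$, some disturbance with $|d|\le\bar d$ gives
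\[
\mathcal E\ge\frac1{32\,(1+\log(1+1/\bar d))}.
\]
\end{proposition}

\begin{proof}
For small $x(0)$, let $x_1$ be piecewise linear with the values $x_1(0),0,a,0$ at the times $0,1,2,3$. This is admissible for $|a|\le3/2$. Then $x_2(3)=e^3x_2(0)+h(a)$, where $h$ is continuous and odd and $h(3/2)>0$. Some $a$ gives $x_2(3)=0$, which proves Assumption \ref{a3}. The second claim holds because $\dot x_2=x_2$ in $\bB(1)$.

Divide time into windows of length $1+\log(1+1/\bar d)$. On each window use $d=(0,\pm\bar d)$, with the sign that $x_2$ has at its start (either sign if $x_2=0$). If $|x_1|\le1$ throughout the window, then $|x_2|\ge1$ during its last unit of time. Otherwise $|x_1|\ge1/2$ on a subinterval of length $1/8$, because $|\dot x_1|\le4$ when $|x_1|\le1$. In both cases the window costs at least $1/32$.
\end{proof}

Thus Assumption \ref{a4} cannot be omitted from the second conclusion of Theorem \ref{main}, and fast sampling alone does not repair \cite[Theorem 1]{pagone}. For $T_S\le\bar d$, the order in Theorem \ref{rates}(a) is the best possible among all causal controllers.

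\subsection{Every Constant Terminal Weight Can Fail}\label{ex3}

Let $\chi:\R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$. Put $a(s)=17-(1-\chi(s))s$. Let $b(s)=e^{1/s}$ for $s<0$ and $b(s)=0$ for $s\ge0$. The state is $(\xi,z)\in\R^5\times\R^{11}$, the input is $u=(u_1,u_2,u_3,w)\in[-1,1]^{3}\times[-1,1]^{11}$, and
\begin{equation}\label{stall}
\begin{aligned}
\dot\xi_1&=u_1-1+\chi(\xi_1), & \dot\xi_2&=\chi(\xi_1)u_2, & \dot\xi_3&=\chi(\xi_1)u_3,\\
\dot\xi_4&=\xi_3, & \dot\xi_5&=5\xi_3^2-\xi_4^2, & \dot z&=a(\xi_1)z+\bigl[b(\xi_5)+b(\tfrac14-\xi_2)\bigr]w .
\end{aligned}
\end{equation}
Take $T_p=11$ and $\bQ=\bI$. Let $\bR$ be the identity, except for a weight $\Lambda\ge1$ on $u_2$.

The variable $z$ can be controlled only after making $\xi_5<0$, which is slow, or $\xi_2>\frac14$, which is expensive. It grows while $\xi_1<17$. A quadratic terminal cost can then make the controller postpone its departure from $\xi_1=17$ forever.

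\begin{proposition}
System \eqref{stall} satisfies Assumptions \ref{a1}--\ref{a4}. There are $\Lambda$ and $\epsilon_0>0$ such that, for $\eta=\infty$, every $\bP\succ0$ and every $T_S$, the closed loop is not finite-time practically stable on $\mathcal R$ with accuracy $\epsilon_0$.
\end{proposition}

\begin{proof}
\textbf{Part 1: Reachability.}
Near the origin, $(\xi_1,\dots,\xi_4)$ obeys a controllable linear system. It can be steered to zero on $[0,1]$ with inputs of size $O(|x(0)|)$. On a later interval $I$, a motion $\xi_4=\varphi\in\mathcal C_c^\infty(I)$ changes $\xi_5$ by $\int_I(5\dot\varphi^2-\varphi^2)$. This can be negative if $|I|=8$, since $5\pi^2<64$. It is positive if $|I|=1$ and $\varphi\neq0$.

Fix a small $\vartheta>0$. For small enough $x(0)$, we can bring $\xi_5$ to $-\vartheta$ on $[1,9]$, cancel $z$ on $[9,10]$, and return $\xi_5$ to zero on $[10,11]$. The cost is $O(\vartheta)+o(1)$ as $x(0)\to0$. This proves Assumptions \ref{a3} and \ref{a4}.

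Let $\xi^\circ=(17,0,0,0,0)$. From $\xi^\circ$, the input $u_1=-1$ brings $\xi_1$ to $1$ at time $8$ and to $0$ by time $9$. We then keep it at $0$. On $[9,11]$ we can raise $\xi_2$ to $\frac12$, cancel a small $z$, and lower $\xi_2$ to zero. So there is $z_*\in(0,1]$ such that $(\xi^\circ,z)\in\mathcal R$ whenever $|z|\le z_*$.

\medskip\noindent
\textbf{Part 2: Choice of the constants.}
Partition $\bP$ into blocks $\bP_{\xi\xi},\bP_{\xi z},\bP_{zz}$. From $(\xi^\circ,z_0)$ with $|z_0|\le1$, consider the \emph{waiting plan}. It uses $u_1=1$ and then $u_1=-1$, switching so that $\xi_1(11)=0$. All other inputs are zero. Along this plan,
\[
\int_0^{11}a(\xi_1)\dd\tau\le\frac12\int_1^{17}(17-s)\dd s+17=81 .
\]
Its cost is at most $c_1+e^{162}z_0^T\bP_{zz}z_0$, where $c_1$ is independent of $\bP$ and $\Lambda$. Put
\[
\mu_0=\max\{c_1,19\},\qquad J_1=\mu_0(1+e^{162}),\qquad \Lambda=176J_1,\qquad \bar p=\mu_0/z_*^2 .
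\]
Let $Z=\ker\bP_{\xi z}\subset\R^{11}$, so that $\dim Z\ge6$. There are two cases.

\medskip\noindent
\textbf{Part 3: Some unit $v\in Z$ has $v^T\bP_{zz}v\ge\bar p$.}
Choose $z_0\in Z$ with $|z_0|\le z_*$ and $z_0^T\bP_{zz}z_0=\mu_0$. Consider any optimal prediction from $(\xi^\circ,z_0)$. Its cost is at most $J_1$, so $|\xi_2|\le(11J_1/\Lambda)^{1/2}=\frac14$.

On $[0,8]$ we have $\xi_1\ge1$, and hence $\xi_3=\xi_4=\xi_5=0$. For $t\in[8,11]$, the Cauchy--Schwarz inequality gives $\int_8^t\xi_4^2\le\frac92\int_8^t\xi_3^2$, so $\xi_5\ge0$. Therefore $\dot z=a(\xi_1)z$ throughout, and $z$ stays in $Z$. Also $a(\xi_1)\ge0$, since $\xi_1\le17$. The terminal cost is at least $\mu_0\exp(2\int_0^{11} a)$.

Let $\lambda_z$ be the costate of $z$ and put $\mu=\lambda_z^Tz$. Then $\dot\mu=-2|z|^2$ and $\mu(11)\ge2\mu_0$, so $\mu\ge38$ throughout. While $\xi_1\ge1$,
\[
\dot\lambda_1=\mu-2\xi_1\ge4,\qquad u_1=\mathrm{sat}(-\lambda_1/2).
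\]
Suppose that $\lambda_1(0)>-2$. Then $u_1=-1$ from time $1$ until $\xi_1$ reaches $1$, which happens by time $9$. Afterwards $\xi_1\le1$, because $\dot\xi_1\le0$ whenever $\xi_1\ge1$. The descent has speed at most $2$ and $a\ge16$ on $(-\infty,1]$, so $\int_0^{11} a\ge64+32$. The cost is then at least $\mu_0e^{192}>J_1$, a contradiction.

Hence $u_1^*(0)=1$. With this value the right-hand side of \eqref{stall} vanishes at $(\xi^\circ,z_0)$, whatever the other inputs are. The closed loop stays forever at this point of $\mathcal R$, whose norm is at least $17$. So (ii) of Definition \ref{ps} fails for every accuracy below $17$.

\medskip\noindent
\textbf{Part 4: Every unit $v\in Z$ has $v^T\bP_{zz}v<\bar p$.}
Since $\dim Z>\dim Z^\perp$, there is a unit $v\in Z$ with $\bP_{zz}v\in Z$. The compression of $\bP_{zz}$ to $Z$ has norm at most $\bar p$, so $|\bP_{zz}v|\le\bar p$. The constants below do not depend on $\bP$.

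From $(0,\vartheta v)$ with $\vartheta>0$, the zero input gives $\xi=0$ and $z^0(\tau)=\vartheta e^{17\tau}v$, at a cost of at most $c\vartheta^2$. An optimal input $u$ thus has $\|u\|_{L^2}\le c\vartheta$. For small $\vartheta$ its trajectory satisfies $|\xi_1|\le\frac12$, $|\xi_2|\le\frac14$ and $|\xi_5|\le c\|u\|_{L^2}^2$. Since $b$ is Lipschitz, $|z-z^0|\le c\|u\|_{L^2}^2$. By convexity of the quadratic costs and $\bP_{\xi z}v=0$, the cost of $u$ exceeds that of the zero input by at least
\[
(1-c\vartheta)\|u\|_{L^2}^2 .
\]
So there is $\epsilon_0\in(0,1)$, independent of $\bP$, such that $u=0$ whenever $\vartheta\le\epsilon_0$. Every closed-loop solution that starts on this segment grows until it leaves $\bB(\epsilon_0)$, and (i) of Definition \ref{ps} fails.
\end{proof}

Hence \eqref{hautus} cannot be dropped from design (B). Design (A) applies to \eqref{stall}, so it achieves something that no constant quadratic terminal cost does.

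\subsection{Sharpness of the Rate for Quadratic Weights}\label{ex4}

For an integer $j\ge2$, take $T_p=1$, $\bQ=\bR=\bI$, $\bP=\rho\bI$, $\eta=\infty$ and
\begin{equation}\label{grushin}
\dot x_1=u_1,\qquad \dot x_2=x_2+x_1^{j-1}u_2,\qquad |u_1|,|u_2|\le1 .
\end{equation}

\begin{proposition}
For \eqref{grushin}, $W$ is H\"older continuous near the origin with exponent $\alpha=2/j$. For all large $\rho$ and all $T_S\le\rho^{-j/(j-1)}$, every closed-loop solution from $(0,\rho^{-j/(2j-2)})$ satisfies
\[
\mathcal E\ge c^{-1}\rho^{-1/(j-1)}=c^{-1}\rho^{-\alpha/(2-\alpha)} .
\]
\end{proposition}

\begin{proof}
All states below are close to the origin. Put $N=N(x)=|x_1|+|x_2|^{1/j}$.

\medskip\noindent
\textbf{Part 1: Motions of small cost.}
Move $x_1$ linearly to $N$, hold it there while a constant $u_2=O(N)$ cancels $x_2$, and move it to zero. This shows that $V\le W\le cN^2$.

Now let $N>0$, and consider any prediction with
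\begin{equation}\label{cheap}
\|u\|_{L^2}\le cN,\qquad |\hat x_2(1)|\le(N/2)^j .
\end{equation}
Then $N/c\le\max|\hat x_1|\le cN$. The upper bound is clear, and so is the lower bound if $|x_1|\ge N/2$. Otherwise $|x_2|\ge(N/2)^j$, and the lower bound follows from
\[
e|x_2|-|\hat x_2(1)|\le e\max|\hat x_1|^{j-1}\|u_2\|_{L^2}.
\]
Since $|\hat x_1(s)-\hat x_1(s')|\le cN|s-s'|^{1/2}$, we have $|\hat x_1|\ge N/c$ on an interval of length at least $1/c$. By Chebyshev's inequality, this interval contains a set $S$ of measure at least $1/c$ on which $|u_1|,|u_2|\le\frac12$.

\medskip\noindent
\textbf{Part 2: H\"older continuity.}
Let $\Delta=|x'-x|$. If $\Delta\ge N^j$, then $W(x')\le cN(x')^2\le c\Delta^{2/j}$. If $\Delta<N^j$, take a nearly optimal input for $W(x)$. It satisfies \eqref{cheap}. Apply it from $x'$, with two corrections on $S$. First add a constant of size $O(\Delta)$ to $u_1$ to restore $\hat x_1(1)=0$. This moves the trajectory by $O(\Delta)=O(N^2)$. Then add a constant of size $O(\Delta N^{1-j})=O(N)$ to $u_2$ to restore $\hat x_2(1)=0$.

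The new input is admissible, and the cost increases by at most $c\Delta N^{2-j}\le c\Delta^{2/j}$. Exchanging $x$ and $x'$ proves the first claim.

\medskip\noindent
\textbf{Part 3: Upper bound on the solution.}
Put $\theta=\rho^{-1/(2j-2)}$, so that $x(0)=(0,\theta^j)$ and $\rho T_S\le\theta^2$. By \eqref{holder}, optimal predictions end in $\bB(c\theta^j)$, and \eqref{dec1} holds with $\nu=c\theta^2$. Hence there is $c_2$ such that optimal predictions satisfy \eqref{cheap} whenever $N\ge c_2\theta$.

For such a prediction, $u_2=-\frac12\lambda_2\hat x_1^{j-1}$ on $S$. Thus $|\lambda_2|\le cN^{2-j}$ at some point of $S$. Since $\dot\lambda_2=-\lambda_2-2\hat x_2$, a bound of the same form holds on $[0,1]$. Using $|u_2|\le|\lambda_2||\hat x_1|^{j-1}$, we obtain
\[
|\dot\lambda_1|\le\bigl(2+c\lambda_2^2|\hat x_1|^{2j-4}\bigr)|\hat x_1|\le c|\hat x_1|,\qquad |\dot{\hat x}_1|\le|\lambda_1| .
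\]
Gronwall's inequality and Part 1 give $N\le c(|x_1|+|\lambda_1(0)|)$. As $|u_1^*(0)|=\min\{1,|\lambda_1(0)|/2\}$, it follows that $N^2\le c\,\ell(x,u^*(0))$. Including the case $N<c_2\theta$, we have
\[
V(x)\le c\bigl(\ell(x,u^*(0))+\theta^2\bigr).
\]
By \eqref{dec1}, $V(x(t))\le V(x_k)$ on a sampling interval with $\ell(x_k,u_k)\ge\nu$. On any other interval, $V(x(t))\le c\theta^2$. Since $V(x(0))\le c\theta^2$, we conclude that $|x(t)|\le c\theta$ for all $t$.

\medskip\noindent
\textbf{Part 4: Lower bound on the average.}
Compare an optimal input $(u_1,u_2)$ with $(u_1,0)$. This gives $\int_0^1\hat x_2^2+\rho\hat x_2(1)^2\le c\rho x_2^2$, and hence $|\lambda_2(0)|\le c\rho|x_2|$. By Part 3, on $[t_k,t_{k+1})$ the closed loop satisfies
\[
|x_1(t)^{j-1}u_2(t)|\le c\rho\,\theta^{2j-3}|x_1(t)|\,|x_2(t_k)|=\frac c\theta|x_1(t)|\,|x_2(t_k)| .
\]
Consequently
\[
|x_2(t_{k+1})|\ge e^{T_S}|x_2(t_k)|\Bigl(1-\frac c\theta\int_{t_k}^{t_{k+1}}|x_1|\dd\tau\Bigr).
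\]
The last factor is at least $1-cT_S\ge\frac12$. Taking logarithms and summing gives
\[
\log|x_2(t_k)|\ge\log|x_2(0)|+t_k-\frac{2c}\theta\int_0^{t_k}|x_1|\dd\tau .
\]
Since $x_2$ is bounded, $\liminf_k t_k^{-1}\int_0^{t_k}|x_1|\dd\tau\ge\theta/(2c)$. The Cauchy--Schwarz inequality yields $\mathcal E\ge\theta^2/(4c^2)$.
\end{proof}

\section{CONCLUSIONS}\label{concl}

If the reference can be reached within the horizon at vanishing cost, a logarithmic terminal cost and fast sampling make Pontryagin-based NMPC finite-time practically stable on all of $\mathcal R$. The constraints hold exactly, and small disturbances are tolerated. Constant quadratic weights suffice under a spectral condition, or locally under continuity of the steering cost, but not in general on $\mathcal R$.

Some limits should be noted. As in \cite{pagone}, the analysis concerns global minimizers of the OCP, whereas a boundary value solver may return other extremals. The tuning in Theorem \ref{rates}(a) uses a sampling time that is exponentially small in the inverse of the target average cost. We proved this order to be necessary for the disturbance level, but not for the sampling time. It also remains open whether a constant diagonal weight always works on some fixed neighborhood of the reference under Assumptions \ref{a1}--\ref{a4} alone.

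\end{document}
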